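# Fine structure of the resistance distance distribution in random graphs of large mean degree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the resistance distance between two vertices of an Erdős–Rényi graph with $N$ vertices and mean degree $c$. At large $c$ its distribution approaches a Gaussian of width of order $c^{-3/2}$. We ask how finely it can be binned before this agreement, measured by the overlapping coefficient, is lost. Throughout the regime $1\ll c\ll N$, we prove that the loss occurs in two steps. For bin widths $w\ll c^{-3/2}$, the limiting overlap is $1$ if $w\gg c^{-2}$, an explicit constant close to $0.762$ if $c^{-5/2}\ll w\ll c^{-2}$, and $0$ if $w\ll c^{-5/2}$. We compute both crossovers, and extend them to $c/N\to p\in(0,1)$ with $w\gg c^{-3}$, where the overlap stays positive. In the sparse regime, one resistance value known to accuracy $o(c^{-5/2})$ determines, with high probability, the unordered pair of degrees of its endpoints. Finally, we take $N\to\infty$ first and do not bin at all. As $c\to\infty$, the density is then approximated in $L^1$ by an explicit sum of peaks of width $\sqrt2/c^3$. Its overlap with the Gaussian is $(\pi/\sqrt c)\,[1+\ln(\sqrt c/\pi)]$, with an error of at most $1/c$ times a power of $\ln c$.

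## 1 Introduction

The resistance distance $\Omega_{ij}$ is the effective resistance between vertices $i$ and $j$ of a graph whose edges are unit resistors [1]. In well-connected graphs it is close to $1/d_i+1/d_j$, where $d_i$ and $d_j$ are the degrees [2, 3, 4]. For Erdős–Rényi graphs of mean degree $c$, Grimmett and Kesten [5] showed that it is asymptotic to $2/c$ when $c\to\infty$. For fixed $c>1$, they showed that it converges in law to the sum of the resistances of two independent Galton–Watson trees.

The shape of the distribution was investigated by Akara-pipattana, Chotibut and Evnin [6]. Their heuristic $1/c$ expansion gives a smooth curve, which becomes a Gaussian of mean $2/c$ and variance $2/c^3$ at large $c$. They compared it with histograms using the *overlapping coefficient*

$$\operatorname{ov}(f,g)=\int\min(f,g),$$

and found values around 90% already at $c=4$ and $c=6$. They also observed narrow sub-peaks, which they could not match to the numbers $1/n+1/m$.

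One would expect the overlap to improve as $c$ grows. Our goal is to decide whether it does, and how the answer depends on the width $w$ of the histogram bins. For $1\ll c\ll N$, we find the following.

| Bin width | Local shape of the histogram | Limiting overlap with the Gaussian |
|---|---|---|
| $c^{-2}\ll w\ll c^{-3/2}$ | flat | $1$ |
| $c^{-5/2}\ll w\ll c^{-2}$ | sawtooth of period $c^{-2}$ | $\approx0.762$ |
| $w\ll c^{-5/2}$ | isolated peaks | $0$ |

The Gaussian is thus the correct weak limit, but the distribution becomes singular with respect to it. For the unbinned $N\to\infty$ density we determine the rate at which this happens, including the constants of the first two terms. We also give an explicit curve whose overlap with that density does tend to 1. Its peaks lie at $(1+1/c+2/c^2)(1/n+1/m)$.

The mechanism is arithmetic. With $s=d_1+d_2$ and $k=|d_1-d_2|$,

$$\frac{4}{1/d_1+1/d_2}=s-\frac{k^2}{s}.\tag{1}$$

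The integer $s$ produces the Gaussian. The term $k^2/s$ is of order 1, so it smears the integers only partly, which produces the sawtooth. It also takes discrete values, spaced by about $c^{-1/2}$. These are resolved if the rest of the graph perturbs the resistance by much less than $c^{-5/2}$. We shall see that this is so when $c/N\to0$, but not when $c/N\to p\in(0,1)$.

The estimates of [3, 4] do not reach this precision. The closest result known to us is that of Ottolini and Steinerberger [7]. At fixed edge probability, they showed that hitting times concentrate near a discrete set of values determined by degrees and adjacency. They deduced a formula for $\Omega_{ij}$ with error $O(N^{-5/2}\ln^{3/2}N)$, uniformly over all pairs, which is slightly larger than the peak spacing. We derive an expansion for a typical pair with error $c^{-3}$, valid however slowly $c$ grows.

In section 2 we obtain this expansion, and in section 3 we use it to analyze histograms. Section 4 shows that most peaks are well separated, so that the degrees can be read off from the resistance. Section 5 treats the unbinned density. We end with a discussion, and prove two technical lemmas in the appendices.

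## 2 Resistance distance and its degree representation

Let $A$ be the adjacency matrix of a graph on $\{1,\dots,N\}$ whose edges are present independently with probability $c/N$. Let $L$ be its Laplacian, $L^+$ the pseudoinverse of $L$, and $b=e_1-e_2$. We study $\Omega=\Omega_{12}$, which equals $b^TL^+b$ if 1 and 2 are connected and is infinite otherwise. In sections 2–4 we assume

$$N\to\infty,\qquad c\to\infty,\qquad c/N\to p\in[0,1),\tag{2}$$

and we put $q=1-p$ and $\sigma=2q\sqrt p$.

The symbols $O_P$ and $o_P$ denote bounds in probability, and "whp" means with probability tending to 1. Throughout, $Z$ is a standard normal variable, and $U$ is uniform on $[-\frac12,\frac12]$ and independent of everything else.

When $c$ grows slowly, the graph has no useful spectral gap. The following substitute is proved in Appendix A. The idea of restoring the gap by discarding a few vertices is known; see Coja-Oghlan [8].

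**Lemma 1.** *Whp there is a vertex set $V_0$ that contains all vertices within distance 2 of $\{1,2\}$ and induces a subgraph whose second smallest Laplacian eigenvalue is at least $c/1024$.*

**Proposition 2.** *Let $m$ be the number of common neighbors of 1 and 2. Under (2),*

$$\Omega=\Big(1+\frac1c\Big)\Big(\frac1{d_1}+\frac1{d_2}\Big)-\frac{2A_{12}}{d_1d_2}-\frac{2m}{c\,d_1d_2}+O_P(c^{-3}).\tag{3}$$

*Proof.* Condition on the edges at 1 and 2. We may assume $d_1,d_2\in[c/2,2c]$. Indices $i,j$ below run over $3,\dots,N$. Define a vector $g$ by $g_1=g_2=0$ and $g_i=A_{1i}/d_1-A_{2i}/d_2$. Then

$$\max_i|g_i|=O(1/c),\qquad \sum_ig_i=O(1/c),\qquad |g|^2=\frac1{d_1}+\frac1{d_2}-\frac{2m}{d_1d_2}+O(c^{-2}).$$

Take the trial potential $u=e_1/d_1-e_2/d_2+g/c$, with residual $r=b-Lu$. The residual sums to zero and is supported within distance 2 of $\{1,2\}$. On the event of Lemma 1 it lies in the range of $L$, so

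$$\Omega=b^Tu+r^Tu+r^TL^+r.\tag{4}$$

By Thomson's principle [9], $r^TL^+r$ is the least energy of a flow with divergence $r$. Restricting to flows inside $V_0$ gives $0\le r^TL^+r\le1024|r|^2/c$.

The first two components of $r$ are

$$r_1=-\frac{A_{12}}{d_2}+\frac1c\sum_iA_{1i}g_i,\qquad r_2=\frac{A_{12}}{d_1}+\frac1c\sum_iA_{2i}g_i,$$

and both are $O(1/c)$. The others are $r_i=(\alpha_i-\beta_i)/c$, where

$$\alpha_i=\Big(\frac{2c}N-A_{1i}-A_{2i}\Big)g_i+\frac cN\sum_jg_j,\qquad \beta_i=\sum_j\Big(A_{ij}-\frac cN\Big)(g_i-g_j).$$

We have $|\alpha|^2=O(1/c)$, and hence $g^T\alpha=O(1/c)$. The edges appearing in $\beta$ are independent of the conditioning, so

$$\mathbb E|\beta|^2\le\frac cN\sum_{i,j}(g_i-g_j)^2=O(1),\qquad \mathbb E(g^T\beta)^2\le\frac cN\sum_{i<j}(g_i-g_j)^4=O(c^{-2}).$$

Therefore $|r|^2$ and $\sum_ir_ig_i$ are both $O_P(c^{-2})$. The last term of (4) is then $O_P(c^{-3})$. The other two are $b^Tu=1/d_1+1/d_2$ and

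$$r^Tu=-\frac{2A_{12}}{d_1d_2}+\frac{|g|^2}c+\frac1c\sum_ir_ig_i.$$

Substituting the value of $|g|^2$ proves (3). ∎

We now bring (3) into the form (1). Put $D_i=d_i+A_{12}$ for $i=1,2$. Since $(1/d_1-1/d_2)^2=O_P(c^{-3})$,

$$\frac1{d_1}+\frac1{d_2}-\frac{2A_{12}}{d_1d_2}=\frac1{D_1}+\frac1{D_2}+O_P(c^{-3}).$$

Given $d_1,d_2,A_{12}$, the variable $m$ is hypergeometric. For degrees $c+O(\sqrt c)$, its mean is $d_1d_2/N+O(1)$ and its variance is $c\,(pq^2+o(1))$. Let $\tilde m$ be $m$ minus its conditional mean, and define

$$S=D_1+D_2,\qquad K=|D_1-D_2|,\qquad y_{s,k}=s-\frac{k^2}s,\qquad y(\rho)=\frac{4(1+1/c)}{\rho+2/(cN)}.$$

For $\rho=2/c+O(c^{-3/2})$ we have $y'(\rho)=-c^2(1+O(c^{-1/2}))$. Thus (3) becomes

$$y(\Omega)=y_{S,K}+2\tilde m/c+O_P(1/c).$$

If $p=0$, the middle term is $o_P(c^{-1/2})$ by Chebyshev's inequality. If $p>0$, the local limit theorem for the hypergeometric law shows that its conditional law is within $o(1)$, in total variation, of that of $\sigma Z/\sqrt c$ rounded to a lattice of span $2/c$. We can therefore construct $Z$, independent of $(S,K)$, such that

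$$y(\Omega)=y_{S,K}+\frac{\sigma Z}{\sqrt c}+\begin{cases}o_P(c^{-1/2}),&p=0,\\ O_P(1/c),&p>0.\end{cases}\tag{5}$$

We call a pair of integers $(s,k)$ with $k\ge0$ and $k\equiv s\pmod 2$ a *label*. Let $\gamma$ be the Gaussian density of mean $2c$ and variance $2cq$. Given $A_{12}$, the two degrees are independent shifted binomials. The de Moivre–Laplace theorem therefore gives

$$\mathbb P(S=s,K=k)=(1+o(1))\,\gamma(s)\,\frac{2}{\sqrt{\pi cq}}\,e^{-k^2/(4cq)},\tag{6}$$

uniformly over labels with $k>0$ and $|s-2c|+k=O(\sqrt c)$. Moreover, every label has probability $O(1/c)$.

## 3 Histogram analysis

Let $Q$ be the Gaussian density of mean $2/c$ and variance $2q/c^3$. We compare it with the sliding histogram

$$P_w(\rho)=\frac1w\,\mathbb P\big(|\Omega-\rho|\le w/2\big),$$

which is the density of $\Omega+wU$. For $w=o(c^{-3/2})$, the quantity $\operatorname{ov}(P_w,Q)$ equals, up to $o(1)$, the overlap of the ordinary binned distributions averaged over the position of the bin grid.

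Two objects describe the answer. For $h\ge0$, let $W_h$ be the density of $qZ^2+hU$ modulo 1. For $\theta\ge0$ with $(\theta,p)\ne(0,0)$, let $\kappa$ be the density of $\theta U+\sigma Z$, and set

$$\Lambda=\frac2{\sqrt{\pi q}}\sum_{j\ge0}e^{-(x+j)/(2q)}\sum_{\ell\in\mathbb Z}\kappa\Big(\sqrt{8(x+j)}\,(\ell-u_j)\Big),\tag{7}$$

where $x,u_0,u_1,\dots$ are independent and uniform on $[0,1]$.

**Theorem 3.** *Assume (2) and $w=o(c^{-3/2})$. If $p>0$, assume also that $wc^3\to\infty$.*

*(a) If $wc^2\to\infty$, then $\operatorname{ov}(P_w,Q)\to1$.*

*(b) If $wc^2\to h\in[0,\infty)$ and $wc^{5/2}\to\infty$, then $\operatorname{ov}(P_w,Q)\to\int_0^1\min(1,W_h)$. This limit is less than 1 unless $h$ is a positive integer.*

*(c) Suppose $wc^{5/2}\to\theta\in[0,\infty)$. If $\theta=p=0$, then $\operatorname{ov}(P_w,Q)\to0$. Otherwise $\operatorname{ov}(P_w,Q)\to\mathbb E\min(1,\Lambda)\in(0,1)$.*

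*When $p=0$, the same limits hold in probability for the sliding histogram of all pairwise resistances in a single graph.*

For $p=h=0$, the profile in (b) is

$$W_0(x)=\sum_{j\ge0}\frac{e^{-(x+j)/2}}{\sqrt{2\pi(x+j)}},\qquad 0<x<1.$$

Numerical summation shows that it crosses 1 at $x\approx0.291$ and gives the overlap $0.762$ quoted above. The rest of this section proves the theorem.

### 3.1 Reduction to the peak positions

Write $h_N=wc^2$. The overlap is invariant under a change of coordinate, and perturbing either density changes it by at most the $L^1$ norm of the perturbation. We pass to the coordinate $y$.

We have $y(2/c)=2c+O(1)$, and $y'=-c^2(1+o(1))$ on windows of width $O(c^{-3/2})$ about $2/c$. Hence the image of $Q$ is within $o(1)$ of $\gamma$ in $L^1$. For the same reason, given a value of $\Omega$ in such a window, the laws of $y(\Omega+wU)$ and $y(\Omega)+h_NU$ are within $o(1)$ in total variation.

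Adding $h_NU$ absorbs small errors. For any random variables $V$ and $\varepsilon$, the total variation distance between $V+\varepsilon+h_NU$ and $V+h_NU$ is at most

$$\mathbb E\min(1,|\varepsilon|/h_N).\tag{8}$$

Except when $\theta=p=0$, the error in (5) is $o_P(h_N)$. Outside that case it thus suffices to find the limit of $\operatorname{ov}(F,\gamma)$, where $F$ is the density of

$$y_{S,K}+\sigma Z/\sqrt c+h_NU.\tag{9}$$

### 3.2 The sawtooth

Suppose $h_N\sqrt c\to\infty$, as in (a) and (b). Let $S'$ be an integer variable with weights proportional to $\gamma(s)$, and let $Z'$ be an independent standard normal. Let $K'$ be the nonnegative integer of the parity of $S'$ nearest to $\sqrt{2cq}\,|Z'|$.

By (6), the laws of $(S,K)$ and $(S',K')$ are within $o(1)$ in total variation. Also $K'^2/S'=qZ'^2+O_P(c^{-1/2})$. By (8), we may replace (9) with $S'-T$, where $T=qZ'^2+h_NU$.

Let $f$ be the density of $T$. Since $T=o_P(\sqrt c)$, bounded convergence gives

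$$\int\Big|\sum_s\gamma(s)f(s-y)-\gamma(y)W_{h_N}(-y)\Big|\,dy\le\mathbb E\sum_s|\gamma(s)-\gamma(s-T)|\to0.$$

The periodization of $\gamma$ tends uniformly to 1, so

$$\operatorname{ov}(F,\gamma)=\int_0^1\min(1,W_{h_N})+o(1).$$

Part (a) follows from $|W_h-1|\le1/h$. The limit in (b) follows from the $L^1$ continuity of $h\mapsto W_h$ on $[0,\infty)$. The $n$th Fourier coefficient of $W_h$ is $(1+4\pi iqn)^{-1/2}\sin(\pi nh)/(\pi nh)$, where the last quotient is 1 at $h=0$. These coefficients vanish for all $n\ne0$ exactly when $h$ is a positive integer. This completes (b).

### 3.3 The comb

First let $\theta=p=0$. For fixed $M$, there are $O(M^2c)$ labels with $|s-2c|\le M\sqrt c$ and $k\le M\sqrt c$. Surround each of their positions $y_{s,k}$ with an interval of radius $\epsilon/\sqrt c$. The union has $\gamma$-mass $O(M^2\epsilon)$. By (5), it contains $y(\Omega)+h_NU$ with a probability whose lower limit is arbitrarily close to 1 for large $M$, whatever the fixed $\epsilon>0$. Letting $\epsilon\to0$ and then $M\to\infty$ shows that the overlap tends to 0.

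Now let $(\theta,p)\ne(0,0)$. Up to $o(1)$ in $L^1$,

$$F(y)=\sum_{s,k}\mathbb P(S=s,K=k)\,\sqrt c\,\kappa\big(\sqrt c\,(y-y_{s,k})\big).$$

Averaging (7) over the $u_j$ gives $\mathbb E\Lambda=\int_0^\infty(2\pi qt)^{-1/2}e^{-t/(2q)}dt=1$.

We may assume that $\kappa$ is continuous with compact support, because an $L^1$ change of $\kappa$ changes both $F$ and $\Lambda$ by at most as much in $L^1$. We may also keep only the labels with $k^2/s<J$ in $F$, and only the terms with $j<J$ in $\Lambda$. For a large fixed integer $J$, this discards arbitrarily little mass.

We have $\operatorname{ov}(F,\gamma)=\mathbb E\min(1,F(y)/\gamma(y))$, where $y$ is sampled from $\gamma$. Write $y=n-x$ with $n\in\mathbb Z$ and $x\in[0,1)$. Given $n=2c+O(\sqrt c)$, the variable $x$ is asymptotically uniform.

Fix $\epsilon>0$ and let $x\in[\epsilon,1-\epsilon]$. The labels contributing to $F(y)$ have $s=n+j$ with $0\le j<J$, and $k=k_j+O(1)$, where

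$$k_j=\sqrt{(n+j)(x+j)}.$$

Let $u_j$ be the fractional part of $(k_j-n-j)/2$. The parity constraint says that $k=k_j+2(\ell-u_j)$ for an integer $\ell$. Hence

$$\sqrt c\,(y-y_{s,k})=\frac{\sqrt c\,(k^2-k_j^2)}s=\sqrt{8(x+j)}\,(\ell-u_j)+o(1).$$

By (6), the ratio $F(y)/\gamma(y)$ equals the truncated sum (7), evaluated at these $x$ and $u_j$, up to $o(1)$.

It remains to show that $(x,u_0,\dots,u_{J-1})$ becomes uniformly distributed as $n\to\infty$. We have $k_j=\sqrt n\sqrt{x+j}+O(n^{-1/2})$. By Weyl's criterion, it suffices to check that

$$\int_Ie^{i\pi\sqrt n\,\Phi(x)}dx\to0,\qquad \Phi(x)=\sum_{j<J}m_j\sqrt{x+j},$$

for each compact interval $I\subset(0,1)$ and each nonzero integer vector $(m_j)$. The analytic function $\Phi$ is not constant, since it has a branch point at $-j$ for the least $j$ with $m_j\ne0$. Thus $\Phi'$ has finitely many zeros in $I$, and the Riemann–Lebesgue lemma applies between them. This proves convergence to $\mathbb E\min(1,\Lambda)$.

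Since $\mathbb E\Lambda=1$, this limit is positive, and it is less than 1 unless $\Lambda$ is constant. Given $x$, the terms of (7) with different $j$ are independent. The first Fourier coefficient in $u_0$ of the term $j=0$ is a nonzero multiple of $\hat\kappa(2\pi/\sqrt{8x})$, which is nonzero for almost every $x$. So $\Lambda$ is not constant, and (c) is proved.

### 3.4 Histograms of a single graph

Let $p=0$, and let $n_d$ count the vertices of degree $d$. Write $b_d$ for the $\mathrm{Bin}(N-2,c/N)$ probabilities. Conditioning on $A_{12}$ shows that the events $\{d_1=d\}$ and $\{d_2=d\}$ have covariance at most $(b_d-b_{d-1})^2$. Therefore

$$\sum_{d\le2c}\mathbb E\Big|\frac{n_d}N-\mathbb P(d_1=d)\Big|\le\sqrt{\frac{2c+1}N}+\sum_d|b_d-b_{d-1}|\to0,$$

and degrees above $2c$ have vanishing probability.

Choose a uniform pair of distinct vertices, which whp are not adjacent. By the last display, the law of their label given the graph is within $o_P(1)$ of the law of $(S,K)$ in total variation. By Markov's inequality, the error in (5) is $o(c^{-1/2})$ for all but a fraction $o_P(1)$ of the pairs. The reduction to (9) and the covering argument of section 3.3 thus apply conditionally on the graph. This finishes the proof of Theorem 3. ∎

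## 4 Separation of the peaks

Peaks with different values of $s$ are interleaved, so different labels could have nearly equal positions. We now show that this is rare.

Let $\mathcal L_M$ be the set of labels with $|s-2c|\le M\sqrt c$ and $k\le M\sqrt c$. Call one of them *$\delta$-crowded* if its position $y_{s,k}$ is within $\delta$ of the position of another.

**Lemma 4.** *For large $c$, $1\le M\le\ln c$ and $1/c\le\delta\le c^{-1/2}$, the number of $\delta$-crowded labels in $\mathcal L_M$ is $O(M^6\delta c^{3/2})$.*

*Proof.* Consider distinct labels $(s,k)$ and $(s+j,k')$ in $\mathcal L_M$, with $j\ge0$, whose positions differ by at most $\delta$. Then $j\le2M^2$. Multiplying the difference of the positions by $s+j\le3c$ gives

$$\big|\,j\,(s+j+k^2/s)-(k'^2-k^2)\,\big|\le3c\delta.\tag{10}$$

If $j=0$, then $k+k'\le3c\delta$. This accounts for $O(M\sqrt c\cdot c\delta)$ labels.

If $j\ge1$, there are $O(M^3\sqrt c)$ choices of $(j,k)$. For each, (10) gives $k'^2=k^2+2cj+O(M^3\sqrt c)$. In particular $k'\ge\sqrt c$, and there are $O(M^3)$ choices of $k'$. Finally, $j(s+j+k^2/s)$ increases by at least $1/2$ when $s$ increases by 1, which leaves $O(c\delta)$ choices of $s$. ∎

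**Theorem 5.** *Let $c\to\infty$ and $c/N\to0$. For every deterministic sequence $\epsilon_N=o(c^{-5/2})$, there is a rule that whp recovers the unordered pair $\{d_1,d_2\}$ from any number within $\epsilon_N$ of $\Omega$. Conversely, if $w=o(c^{-3/2})$ and $\liminf wc^{5/2}>0$, no rule recovers this pair whp from $\Omega+wU$.*

*Proof.* Whp $A_{12}=0$, and then knowing $(S,K)$ is the same as knowing $\{d_1,d_2\}$. By (5), there is a sequence $\delta=o(c^{-1/2})$ with $\delta\ge1/c$ such that whp every allowed reading $\rho$ satisfies $|y(\rho)-y_{S,K}|\le\delta/2$.

Choose $M\to\infty$ with $M\le\ln c$ and $M^6\delta\sqrt c\to0$. The rule returns the label in $\mathcal L_M$ whose position is nearest to $y(\rho)$. Whp $(S,K)\in\mathcal L_M$. Since each label has probability $O(1/c)$, Lemma 4 shows that whp $(S,K)$ is not $\delta$-crowded, and the rule is then correct.

For the converse, section 3.1 allows us to replace the observation with $y_{S,K}+h_NU$. Fix a small $\epsilon>0$. Apart from $O(\sqrt c)$ leftovers, the labels with $|s-2c|\le\sqrt c$ and $0<k\le\epsilon\sqrt c$ can be grouped into disjoint couples $(s,k),(s,k+2)$. The positions in a couple differ by at most $3\epsilon/\sqrt c\le h_N/2$. Each couple therefore contributes at least half of its smaller probability to the error of any rule. By (6), the sum of these contributions is bounded away from 0. ∎

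## 5 Peak shapes and the unbinned distribution

We now let $N\to\infty$ at fixed $c>1$, as in [6]. Theorem 3 of Grimmett and Kesten [5] states that $\Omega$ converges in law to $R_1+R_2$. Here the $R_i$ are independent copies of the resistance from the root to infinity in a Galton–Watson tree with Poisson($c$) offspring. Almost surely, this resistance is finite exactly when the tree is infinite.

We condition on $R_1+R_2<\infty$, which corresponds to choosing both vertices in the giant component. In this section $q=1$, and $\tilde O(\cdot)$ denotes a bound valid up to a fixed power of $\ln c$.

**Theorem 6.** *For all sufficiently large $c$, the conditional law of $R_1+R_2$ has a density $P$. Define*

$$P_*(\rho)=\frac{c^3}{2\sqrt\pi}\sum_{n,m\ge1}\frac{e^{-2c}c^{n+m}}{n!\,m!}\exp\Big[-\frac{c^6}4\Big(\rho-\Big(1+\frac1c+\frac2{c^2}\Big)\Big(\frac1n+\frac1m\Big)\Big)^2\Big].$$

*As $c\to\infty$, we have $\|P-P_*\|_1=\tilde O(c^{-1/2})$ and*

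$$\operatorname{ov}(P,Q)=\frac{\pi}{\sqrt c}\Big(1+\ln\frac{\sqrt c}{\pi}\Big)+\tilde O(1/c).\tag{11}$$

Finite branches carry no current. Removing them from a tree conditioned to survive leaves a Galton–Watson tree whose offspring law is Poisson($c'$) conditioned to be positive [9]. Here $c'$ is $c$ times the survival probability, so $c-c'$ is exponentially small. Replacing $c$ by $c'$ has an exponentially small effect on $Q$, $P_*$ and the right side of (11), and we simply write $c$ for $c'$.

The conductance $C=1/R$ then satisfies

$$C=X_1+\dots+X_d,\qquad X\overset{\text{law}}=\frac C{1+C},\tag{12}$$

where $d$ is Poisson($c$) conditioned to be positive, and the $X_i$ are independent copies of $X$, independent of $d$. The question whether such conductances have densities goes back to Lyons, Pemantle and Peres [10]. We need a quantitative statement at large $c$, which is proved in Appendix B. Let $\phi$ be the standard normal density.

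**Lemma 7.** *For large $c$, the variable $X$ has a density. Its mean and variance satisfy*

$$\mu=1-c^{-1}-c^{-2}+O(c^{-5/2}),\qquad v=c^{-3}\big(1+O(c^{-1/2})\big),$$

*and its skewness $\lambda$ is $O(1)$. Uniformly in $c/2\le n\le2c$ and $z\in\mathbb R$, the density of $(X_1+\dots+X_n-n\mu)/\sqrt{nv}$ is*

$$\phi(z)\Big(1+\frac{\lambda(z^3-3z)}{6\sqrt n}\Big)+O(1/c).\tag{13}$$

*Proof of Theorem 6.* The density $P$ exists by Lemma 7 and (12). We use the coordinate $y=4/(\mu\rho)$, set $M=\ln c$, and form the label $(S,K)$ from the root degrees $d_1,d_2$. This label lies in $\mathcal L_M$ except with probability $O(1/c)$.

By Stirling's formula, (6) holds on $\mathcal L_M$, for $k>0$, with relative error $\tilde O(c^{-1/2})$. On $|y-2c|\le2M\sqrt c$, the image of $Q$ equals $\gamma(y)(1+\tilde O(c^{-1/2}))$.

*The shape of one peak.* Fix degrees with label $(s,k)\in\mathcal L_M$, and write

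$$\frac{C_i}\mu=d_i+\frac{\sqrt{d_iv}}{\mu}\,z_i,\qquad \frac{\sqrt{d_iv}}{\mu}=\frac{1+\tilde O(c^{-1/2})}{c}.$$

The $z_i$ are independent, with densities (13). Integrating (13) over $[-M,M]$ shows that $\mathbb P(|z_i|>M)=\tilde O(1/c)$. We discard this event.

The $y$-coordinate of $R_1+R_2$ is $Y=H(C_1/\mu,C_2/\mu)$, where $H(a,a')=4aa'/(a+a')$. Put $\zeta=c\,(Y-y_{s,k})$. As a function of $(z_1,z_2)$, it vanishes at the origin, and both of its partial derivatives are $1+\tilde O(c^{-1/2})$. Hence $|\zeta|\le3M$ and $z_2=\zeta-z_1+\tilde O(c^{-1/2})$. Changing variables to $(z_1,\zeta)$ and integrating out $z_1$, we find that the retained density of $\zeta$ is

$$\big(1+\tilde O(c^{-1/2})\big)\frac{e^{-\zeta^2/4}}{2\sqrt\pi}+\tilde O(1/c),\qquad|\zeta|\le3M.\tag{14}$$

The point $\zeta=0$ corresponds to $\rho=\mu^{-1}(1/d_1+1/d_2)$, and $d\rho/d\zeta=-c^{-3}(1+\tilde O(c^{-1/2}))$. Since $\mu^{-1}=1+c^{-1}+2c^{-2}+O(c^{-5/2})$, the center used in $P_*$ is displaced by only $O(c^{-1/2})$ peak widths. Averaging over the degrees gives $\|P-P_*\|_1=\tilde O(c^{-1/2})$.

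*The overlap.* We have discarded a total mass $\tilde O(1/c)$. What remains is supported on the intervals $|y-y_{s,k}|\le3M/c$ with $(s,k)\in\mathcal L_M$. Each of them has $\gamma$-mass $\tilde O(c^{-3/2})$.

By Lemma 4 with $\delta=6M/c$, only $\tilde O(\sqrt c)$ of these intervals meet another one or have $k=0$. Together these contribute $\tilde O(1/c)$ to the overlap.

On every other interval, the image of $Q$ is $\gamma(s)(1+\tilde O(c^{-1/2}))$. By (6) and (14), the retained density of $Y$ there is

$$\gamma(s)\Big[\big(1+\tilde O(c^{-1/2})\big)\frac{\sqrt c}\pi\,e^{-(k^2/c+\zeta^2)/4}+\tilde O(c^{-1/2})\Big].$$

Summing over the intervals, and restoring the exceptional ones at a cost of $\tilde O(1/c)$, we obtain

$$\operatorname{ov}(P,Q)=\sum_{(s,k)\in\mathcal L_M}\frac{\gamma(s)}c\int_{-3M}^{3M}\min\Big(1,\frac{\sqrt c}\pi e^{-(k^2/c+\zeta^2)/4}\Big)d\zeta+\tilde O(1/c).$$

The integral is monotone in $k$ and at most $6M$. The sum over $k$, which runs in steps of 2, may thus be replaced by $\frac{\sqrt c}2\int d\xi$ with $\xi=k/\sqrt c$, at a total cost of $\tilde O(1/c)$. Removing the cutoffs and using $\sum_s\gamma(s)=1+O(1/c)$ leaves

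$$\frac1{2\sqrt c}\int_0^\infty\! d\xi\int_{-\infty}^\infty\! d\zeta\,\min\Big(1,\frac{\sqrt c}\pi e^{-(\xi^2+\zeta^2)/4}\Big)=\frac{\pi}{4\sqrt c}\int_0^\infty\min\Big(1,\frac{\sqrt c}\pi e^{-t/4}\Big)dt.$$

The last integral equals $4\ln(\sqrt c/\pi)+4$, which proves (11). ∎

The proof used $Q$ only within $O(c^{-3/2}\ln c)$ of $2/c$, and only up to a factor $1+\tilde O(c^{-1/2})$. So (11) also holds for the closed-form skewed curve of [6]. With $r=c\rho/2$, that curve is proportional to $\exp[2c(1+\ln r)/r+(2\ln r-1)/r]$ for $r\le\sqrt e$, and has exponentially small mass elsewhere. Laplace's method at $r=1$ shows that it agrees with $Q$ to the required accuracy.

## 6 Discussion

For $1\ll c\ll N$, the resistance distance distribution has a Gaussian envelope of width $c^{-3/2}$, teeth of period $c^{-2}$, and peaks at typical spacing $c^{-5/2}$. When $N\to\infty$ is taken first, the peaks have width of order $c^{-3}$. The smooth curves describe the envelope, and their overlap with the true density tends to zero in the limit for which they were designed. When $c/N\to p\in(0,1)$, fluctuations in the number of common neighbors widen the peaks to the scale of their spacing. This keeps the overlap positive, but does not restore it to 1.

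Our results are asymptotic, and prove nothing about the simulations of [6] at $c=4$ and $c=6$. They do suggest explanations for two features of those simulations. First, the tallest peaks exceed the envelope by a factor of about $\sqrt c/\pi$, which passes 1 only at $c=\pi^2$. Good overlaps at small $c$ are therefore compatible with (11). Second, the peaks are displaced from $1/n+1/m$ by about $2/c^2$. At large $c$ this amounts to many peak spacings, which would defeat a direct attempt to match them to those rational numbers.

## Appendix A: An expanding subgraph around the two vertices

We prove Lemma 1. Write $e(T)$ for the number of edges leaving a vertex set $T$. Let $B$ be the set of vertices of degree above $2c$, and let $\operatorname{vol}B$ be the sum of their degrees. Put $\epsilon=e^{-c/100}$. Whp both of the following hold.

1. We have $\operatorname{vol}B\le Ne^{-c/5}$. Indeed, Chernoff's bound gives $\mathbb E\operatorname{vol}B\le Ne^{-c/4}$.
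2. Every set with $\epsilon N\le|T|\le3N/4$ has $e(T)>c|T|/8$. Indeed, for $|T|=k$ the variable $e(T)$ is binomial with mean at least $ck/4$, so the inequality fails with probability at most $e^{-ck/32}$. There are at most $(e/\epsilon)^k$ such sets, and the sum of these bounds over $k\ge1$ tends to 0.

On this event, call $T$ *admissible* if

$$T\supseteq B,\qquad |T|\le3N/4,\qquad e(T)\le c|T|/16+\operatorname{vol}B.$$

The set $B$ is admissible. By 1 and 2, every admissible set has fewer than $\epsilon N$ vertices. Choose $T$ uniformly among the largest admissible sets, and let $V_0$ be its complement.

If $T'\subset V_0$ and $0<|T'|\le|V_0|/2$, then $T\cup T'$ has at most $3N/4$ vertices but is not admissible. The number of edges from $T'$ to $V_0\setminus T'$ is therefore at least

$$e(T\cup T')-e(T)>c|T'|/16.$$

Cheeger's inequality [11] says that a graph with edge expansion $\iota$ and maximum degree $\Delta$ has Laplacian gap at least $\iota^2/(2\Delta)$. With $\iota\ge c/16$ and $\Delta\le2c$, this gives $c/1024$.

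Set $T=\emptyset$ when 1 or 2 fails. The joint law of the graph and $T$ is invariant under relabeling. Let $N_2(i)$ count the vertices within distance 2 of $i$. Comparison with a binomial branching process gives $\mathbb EN_2(i)^2=O(c^4)$. By symmetry and the Cauchy–Schwarz inequality,

$$\mathbb P\big(\operatorname{dist}(1,T)\le2\big)\le\frac1N\,\mathbb E\sum_{i\in T}N_2(i)\le\sqrt{\epsilon\,\mathbb EN_2(1)^2}\to0.$$

The same holds for vertex 2. ∎

## Appendix B: A local limit theorem for the conductance

We prove Lemma 7. For a probability density $f$ on $[0,1]$, let $\mathcal Tf$ be the density of $C/(1+C)$, where $C=X_1+\dots+X_d$. Here $d$ is as in (12), and the $X_i$ are independent with density $f$.

We shall exhibit a closed class of densities that is preserved by $\mathcal T$. Let $\mathcal K$ consist of the densities $f$ on $[0,1]$ whose mean $\mu$, variance $v$ and characteristic function $\hat f$ satisfy the following conditions.

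- **(K1)** $\mu\ge1-2/c$, $\;|c^3v-1|\le c^{-1/4}$, and $\mathbb E(X-\mu)^4\le4c^{-6}$.
- **(K2)** $|\hat f(t)|\le1-\eta$ for $|t|\ge ac^{3/2}$.
- **(K3)** The total variation $V(f)$ of $f$, as a function on $\mathbb R$, is at most $c^6$.

The absolute constants $a,\eta\in(0,1)$ are chosen below, in this order, and then $c$ is taken large.

### The expansion (13) holds on $\mathcal K$

This is the classical Fourier argument [12], with attention to uniformity. By (K1), the standardized variable has fourth moment at most 5, so its skewness $\lambda$ is bounded. Let $\chi_n$ be the characteristic function of the standardized $n$-fold sum. Taylor expansion of the logarithm shows that, if $a$ is small enough,

$$\Big|\chi_n(\tau)-e^{-\tau^2/2}\Big(1+\frac{\lambda(i\tau)^3}{6\sqrt n}\Big)\Big|=O\Big(\frac{\tau^4+\tau^6}n\,e^{-\tau^2/4}\Big),\qquad|\tau|\le2a\sqrt n.$$

Outside this range, $t=\tau/\sqrt{nv}$ satisfies $|t|\ge ac^{3/2}$. Since $|\hat f(t)|\le V(f)/|t|$, conditions (K2) and (K3) give

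$$|\chi_n(\tau)|\le(1-\eta)^{n-3}\,(c^6/|t|)^3.$$

For $c/2\le n\le2c$, the integral of this bound against $1+|\tau|$ over that range is exponentially small in $c$. Fourier inversion now yields (13), uniformly on $\mathcal K$. It also shows that the standardized density has derivative $O(1)$. In unscaled terms,

$$\sup|(f^{*n})'|=O(c^2),\qquad c/2\le n\le2c.\tag{15}$$

### Preservation of (K1)

The $j$th cumulant of the compound Poisson sum is $c\,\mathbb EX^j\le c$, and conditioning on $d\ge1$ has an exponentially small effect. Thus $C$ has mean $\bar C=c+O(1)$, variance $c+O(1)$, and fourth central moment $(3+o(1))c^2$. Its $j$th central moment is $O(c^{j/2})$ for each fixed $j$.

By Chernoff's bound, $\mathbb P(C<c/2)$ is exponentially small. Hence $1/(1+C)$ has $L^8$ norm $O(1/c)$. In the identity

$$\frac1{1+C}=\frac1{1+\bar C}-\frac{C-\bar C}{(1+\bar C)^2}+\frac{(C-\bar C)^2}{(1+\bar C)^2(1+C)},\tag{16}$$

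the last term therefore has $L^4$ norm $O(c^{-2})$ and mean $c^{-2}+O(c^{-5/2})$. It follows that $\mathcal Tf$ has mean $1-1/c+O(c^{-2})$, variance $c^{-3}(1+O(c^{-1/2}))$, and fourth central moment $(3+o(1))c^{-6}$. This gives (K1).

### Preservation of (K2)

By (13) and (K1), the law of $(d,C)$ is within $o(1)$ of that of $(d,\mu d+Z/c)$ in total variation. This holds uniformly on $\mathcal K$, for each fixed $\eta$. Put

$$G(d,z)=\frac1{1+\mu d+z/c}.$$

It suffices to find $\eta>0$ such that $|\mathbb Ee^{itG(d,Z)}|\le1-2\eta$ for all large $c$, all $\mu\in[1-2/c,1]$ and all $|t|\ge ac^{3/2}$. This statement does not involve $\mathcal K$, so the choice of $\eta$ is not circular.

Suppose there is no such $\eta$. Then there are sequences $c\to\infty$, $\mu$, $t$ and $\vartheta$ along which $tG(d,Z)-\vartheta\to0$ modulo $2\pi$, in probability. The same convergence holds with $(d,Z)$ replaced by $(d+j,Z+\beta)$, for any deterministic shifts with integer $0\le j\le2\sqrt c$ and $0\le\beta\le2$. This is because the likelihood ratios of the shifted and unshifted laws are bounded on every window $|d-c|\le M\sqrt c$, $|Z|\le M$ with $M$ fixed.

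Consequently, for integer $1\le j\le\sqrt c$ and $0<\beta\le2$, each of the following differences, multiplied by $t$, tends to 0 modulo $2\pi$ in probability:

$$\begin{aligned}
G(d,Z)-G(d+j,Z)&=(1+o_P(1))\,j/c^2,\\
G(d,Z)-2G(d+j,Z)+G(d+2j,Z)&=(1+o_P(1))\,2j^2/c^3,\\
G(d,Z)-G(d,Z+\beta)&=(1+o_P(1))\,\beta/c^3.
\end{aligned}$$

The numbers $j/c^2$, $2j^2/c^3$ and $\beta/c^3$ together meet every interval $[r/4,r]$ with $0<r\le c^{-3/2}$. Take $r=a/|t|$. One of the three differences, multiplied by $|t|$, then lies whp in $[a/5,2a]$. This is a contradiction, and (K2) follows.

### Preservation of (K3)

Given $d=n$, the density of $C/(1+C)$ at the point $x/(1+x)$ is $(1+x)^2f^{*n}(x)$. Since $f^{*n}$ is supported on $[0,n]$, this density has total variation at most $2(1+n)^2V(f^{*n})$.

For every $n\ge1$ we have $V(f^{*n})\le V(f)\le c^6$. For $c/2\le n\le2c$, (15) gives the better bound $V(f^{*n})=O(c^3)$. Hence

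$$V(\mathcal Tf)\le O(c^5)+2c^6\,\mathbb E\big[(1+d)^2;\ d\notin[c/2,2c]\big]\le c^6.$$

### Identification of the limit

Let $f_0$ be the uniform density with mean $1-1/c$ and variance $c^{-3}$. It is supported in $[1/2,1]$, and it belongs to $\mathcal K$ if $\eta$ was chosen small enough. Thus $\mathcal T^nf_0\in\mathcal K$ for all $n$.

This iterate is the law of $1/(1+R^{(n)})$. Here $R^{(n)}$ is the resistance from the root to generation $n$, when the edges entering that generation have independent conductances with density $f_0$.

By Rayleigh monotonicity, $\liminf R^{(n)}\ge R$. By Thomson's principle, $R^{(n)}$ is at most $R$ plus the energy that the unit current flow to infinity dissipates in those edges. That energy tends to 0 because $R<\infty$. Hence $\mathcal T^nf_0$ converges weakly to the law of $X$.

Conditions (K1) and (K2) pass to weak limits. By Helly's selection theorem, the limit has a density satisfying (K3). So $X$ has a density $f\in\mathcal K$ with $\mathcal Tf=f$, which gives (13) and the stated variance.

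Finally, $\mu=1-1/c+O(c^{-2})$ implies $1+\bar C=c+O(1/c)$. Taking expectations in (16) then gives $1-\mu=c^{-1}+c^{-2}+O(c^{-5/2})$. ∎
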